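\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\title[Near-Exactness of the Max-Cut SDP]{A Sharp Threshold for Near-Exactness of the Max-Cut SDP on the Strongly Regular Graphs of Steiner Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
On a strongly regular graph, the optimum of the Max-Cut semidefinite program (SDP) is determined by the parameters. We ask how far such a graph can be from exact, and whether this distance can be estimated efficiently. Measure cuts by their surplus over half the edges. We show that it is NP-hard to distinguish strongly regular graphs attaining a $1-\varepsilon$ fraction of the SDP surplus from those attaining at most $0.77$ of it.

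The hard instances are disjointness graphs of Steiner systems. For this class, the asymptotic worst-case fraction equals an extremal constant $\kappa$ of infinitely divisible distributions, with $\ln2\le\kappa\le4/(3\sqrt3)$. A Poisson rounding approaches $\kappa$ and so beats the $2/\pi$ of hyperplane rounding. Exceeding $\kappa$ is NP-hard under quasi-polynomial reductions.
\end{abstract}
\maketitle

\section{Introduction}
Let $G$ be a simple graph with $n$ vertices, nonempty edge set $E$, and adjacency matrix $A$. Its maximum cut and the Goemans--Williamson relaxation~\cite{GW} have values
\begin{align*}
\MC(G)&=\frac{|E|}2+\frac14\max_{x\in\{-1,1\}^n}\bigl(-x^\top Ax\bigr),\\
\SDP(G)&=\frac{|E|}2+\frac14\max_{X\succeq0,\ X_{ii}=1}\bigl(-\langle A,X\rangle\bigr).
\end{align*}
The amount by which a value exceeds $|E|/2$ is its \emph{surplus}. Define the \emph{exactness ratio}
\[
R(G)=\frac{\MC(G)-|E|/2}{\SDP(G)-|E|/2}.
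\]
The relaxation is exact when $R(G)=1$.

Bhardwaj~\cite{Bha} proved that deciding whether $R(G)=1$ is NP-complete, even if an optimal primal--dual pair accompanies the input. His graphs are assembled from linear hypergraphs in such a way that the SDP can be solved by inspection. This suggests examining the extreme case, in which the linear hypergraph covers every pair of points. The hypergraph is then a Steiner system, the graph on its blocks is strongly regular, and the SDP value depends on two integers alone. In this manuscript, we ask how small $R(G)$ can be under this much regularity, and whether near-exactness becomes recognizable.

\subsection{Previous work}
The recognition problem goes back to Delorme and Poljak~\cite{DP}. The reduction in~\cite{Bha} guarantees an additive gap of one, and its author notes that it does not establish a constant relative gap. Bhardwaj, Chen, and Narayanan~\cite{BCN} subsequently studied the optimal faces of exact instances.

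Goemans and Rendl~\cite{GR} solve the relaxation for graphs in association schemes. For a strongly regular graph, there is an optimal matrix with the same negative entry on every edge, so hyperplane rounding gives $R(G)\ge2/\pi$. Glock, Janzer, and Sudakov~\cite{GJS} use the SDP to find the order of magnitude of the surplus of these graphs. Van Dam and Sotirov~\cite{vDS} show that triangle inequalities do not improve the bound, except possibly for the pentagon.

The constant $2/\pi$ is the approximation threshold for general positive semidefinite quadratic forms on the cube~\cite{BRS}. Hardness results are also known within some symmetric graph classes, such as circulants~\cite{CGV}. We know of no earlier constant-factor inapproximability result for the surplus of strongly regular graphs.

\subsection{Contributions}
A \emph{Steiner system} $\cS$ consists of $v$ points and a family of $k$-element \emph{blocks}, with every pair of points in exactly one block. Each point lies in $r=(v-1)/(k-1)$ blocks, and there are $b=vr/k$ blocks. We always assume $r>k$. The \emph{disjointness graph} of $\cS$ has the blocks as vertices and joins two blocks when they are disjoint. It is strongly regular. In computational statements, the system is part of the input.

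\begin{theorem}\label{thm:np}
For every $\varepsilon>0$, it is NP-hard to distinguish strongly regular graphs with $R(G)\ge1-\varepsilon$ from those with
\[
R(G)\le\frac4{3\sqrt3}+\varepsilon=0.7698\ldots+\varepsilon,
\]
even among disjointness graphs. In particular, approximating the maximum surplus of a strongly regular graph within a factor $0.77$ is NP-hard.
\end{theorem}

For a real random variable $X$, let $D(X)=\min_c\E|X-c|$ be its mean deviation about a median. Recall that $X$ is \emph{infinitely divisible} if, for every $k$, it is distributed as a sum of $k$ independent identically distributed variables. Set
\[
\kappa=\sup\{D(X)^2:\ X\text{ infinitely divisible},\ \Var X=1\}.
\]
A Gaussian gives $2/\pi=0.636\ldots$, whereas a rescaled Poisson variable of mean $\ln2$ gives $\ln2=0.693\ldots$.

\begin{theorem}\label{thm:gap}
The disjointness graph of every Steiner system on $v$ points satisfies $R(G)\ge\kappa-3v^{-1/4}$. There are systems with $v\to\infty$ and $R(G)\to\kappa$. Moreover, $\ln2\le\kappa\le4/(3\sqrt3)$.
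\end{theorem}

The same constant is the approximation threshold, unless NP has randomized quasi-polynomial algorithms.

\begin{theorem}\label{thm:sharp}
Fix $\varepsilon>0$. On disjointness graphs, a randomized polynomial-time algorithm finds a cut whose expected surplus is at least $\kappa-\varepsilon$ times the maximum. Distinguishing $R(G)\ge1-\varepsilon$ from $R(G)\le\kappa+\varepsilon$ on these graphs is NP-hard under deterministic quasi-polynomial reductions.
\end{theorem}

The proofs study the sum of a point weighting over a random block. Near-exactness means that this sum can be made close to a uniform sign. Independent random weights produce any infinitely divisible law in any system, which gives the rounding algorithm. Our main construction starts from an arbitrary family of sets and builds a Steiner system with essentially one further source of block sums: randomly signed sums over the sets containing a random element. An exact cover turns such a sum into a uniform sign.

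Section~\ref{sec:prelim} relates cuts to block sums and bounds $\kappa$. Section~\ref{sec:round} gives the rounding, and Section~\ref{sec:design} constructs the systems. The hardness results are proved in Section~\ref{sec:hard}. Section~\ref{sec:end} lists the questions that remain.

\section{Optimality Certificates and Block Sums}\label{sec:prelim}
\subsection{The spectral description}
Let $N$ be the point--block incidence matrix of $\cS$, and let $J$ denote an all-ones matrix. Then
\[
NN^\top=(r-1)I+J,\qquad A=J+(k-1)I-N^\top N.
\]
Each point outside a block lies in $r-k$ blocks disjoint from it, so the degree is $d=(r-k)(v-k)/k$. On $\mathbf1^\perp$, the matrix $A$ has eigenvalue $k-r$ on $\mathcal U=N^\top(\mathbf1^\perp)$ and eigenvalue $k-1$ on $\ker N$. Thus $G$ is strongly regular.

The orthogonal projection onto $\mathcal U$ is $P=(N^\top N-k^2J/v)/(r-1)$. It has constant diagonal, so a multiple of $P$ is feasible. This matrix is complementary to the slack $A+(r-k)I\succeq0$, and the SDP surplus is therefore $b(r-k)/4$. Since $A$ has zero diagonal, a vector in $[-1,1]^b$ can be rounded to signs one coordinate at a time without loss. Consequently,
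\begin{equation}\label{eq:R}
R(G)=\max_{y\in[-1,1]^b}\frac{-y^\top Ay}{b(r-k)}.
\end{equation}

For a function $w$ on the points, write $w(B)=\sum_{p\in B}w(p)$ and $\|w\|^2=\frac kv\sum_p|w(p)|^2$. Call $w$ \emph{centered} if its values sum to zero. For centered $w$ and a uniformly random block $B$, the formula for $NN^\top$ gives
\begin{equation}\label{eq:var}
\E|w(B)|^2=(1-1/r)\|w\|^2.
\end{equation}
Hence $\Var w(B)\le\|w\|^2$ for every real or complex $w$. Define
\[
\Delta(\cS)=\max\{D(w(B)):\ w\text{ real and centered},\ \|w\|\le1\}.
\]

If $c$ is a median of $X$, let $f_X(x)=\operatorname{sign}(x-c)$, with $f_X(c)\in[-1,1]$ chosen so that $\E f_X(X)=0$. Then $\E[Xf_X(X)]=D(X)$.

\begin{lemma}\label{lem:dict}
If $r\ge2k$, then $R(G)=\Delta(\cS)^2+O(\sqrt{k/r})$.
\end{lemma}
\begin{proof}
Let $X=w(B)$ attain $\Delta=\Delta(\cS)$ and put $y_B=f_X(w(B))$. Then $y\perp\mathbf1$ and $y^\top Py\ge b\Delta^2$. By~\eqref{eq:R}, $R(G)\ge\Delta^2-(k-1)/(r-k)$.

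Conversely, let $x$ be a maximum cut, with mean $\bar x$. Then
\[
0\le R(G)\le\frac{x^\top Px}b-\frac{v-k}k\,\bar x^2.
\]
As $v-k=(r-1)(k-1)$, this forces $\bar x=O(r^{-1/2})$. Choose $X\in\mathcal U$ with $\E X_B^2=1$ and $\E x_BX_B=(x^\top Px/b)^{1/2}$. A median $c$ of $X_B$ satisfies $|c|\le\E|X_B-c|\le1$. Hence
\[
\sqrt{R(G)}\le\E|X_B-c|+|c\bar x|\le\frac{\Delta}{\sqrt{1-1/r}}+O(r^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Comparing distributions}
Write $\varphi_X(\theta)=\E e^{i\theta X}$ and
\[
\dist(X,X')=\sup_\theta e^{-|\theta|}\,|\varphi_X(\theta)-\varphi_{X'}(\theta)|.
\]
This metric on laws is at most twice the total variation distance. It is convex under mixtures, and it does not increase when the same independent variable is added to both arguments. We need two standard facts.

\begin{lemma}\label{lem:cont}
For every $\varepsilon>0$ there is $\eta>0$ such that $|D(X)-D(X')|\le\varepsilon$ whenever $X,X'$ have second moments at most $2$ and $\dist(X,X')\le\eta$.
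\end{lemma}
\begin{proof}
These laws form a weakly compact set, on which $D$ is continuous by uniform integrability. Two convergent sequences whose distance tends to zero have limits with equal characteristic functions, and hence equal limits.
\end{proof}

\begin{lemma}\label{lem:mom}
For all $L,\eta>0$ there are an even $t\ge2$ and $\eta'>0$ with the following property. Let $Y$ be a sum of independent mean-zero variables bounded by $L$, with $\Var Y\le L$. If the first $t$ moments of $X$ are within $\eta'$ of those of $Y$, then $\dist(X,Y)\le\eta$.
\end{lemma}
\begin{proof}
Only $|\theta|\le\ln(2/\eta)$ matters. Independence gives $\E e^{sY}\le\exp(Ls^2e^{L|s|})$. Thus $\E|\theta Y|^t/t!\le2^{-t}\E e^{2|\theta Y|}$ is uniformly small for large $t$. Now compare the Taylor expansions of $\varphi_X$ and $\varphi_Y$, whose remainders are bounded using the $t$-th moments.
\end{proof}

\subsection{An upper bound on the mean deviation}
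By Kolmogorov's formula, an infinitely divisible $Y$ with mean zero and finite variance has $\varphi_Y=e^\psi$, where
\begin{equation}\label{eq:kol}
\psi(\theta)=\int\frac{e^{i\theta x}-1-i\theta x}{x^2}\,\nu(dx)
\end{equation}
and $\nu$ is a nonnegative measure of mass $\Var Y$.

\begin{lemma}\label{lem:cos}
Let $Y$ be infinitely divisible, and let $Z$ be symmetric and independent of $Y$. Suppose $\Var(Z+Y)\le1/\sqrt3$ and $\varphi_Z(\pi)\ge-\beta$, where $\beta\ge0$. Then $D(Z+Y)\le\frac23+\frac\beta{2\pi}$. In particular, $\kappa\le4/(3\sqrt3)$.
\end{lemma}
\begin{proof}
The function $h(y)=y^2/\pi-y+\sin y$ is nonnegative. This is clear for $y\le0$. On $[0,\pi/2]$ we have $h'\ge0$ by concavity of the cosine, and $h(\pi-y)=h(y)$ covers the remaining range. Substituting $y=\pi(|x|-\frac12)$ gives
\begin{equation}\label{eq:major}
|x|\le\frac38+\frac{x^2}2-\frac{\cos\pi x}{2\pi}.
\end{equation}

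Put $s=1/\sqrt3$ and assume $\E Y=0$. Nonnegativity of $h$ also gives $|y-\sin y|\le y^2/\pi$, so $|\operatorname{Im}\psi(\pi)|\le\pi s$ by~\eqref{eq:kol}. Choose $c$ with $|c|\le s-\frac12$ and $|\pi c+\operatorname{Im}\psi(\pi)|\le\pi/2$. Since $\varphi_Z$ is real,
\[
\E\cos\pi(Z+Y+c)=\varphi_Z(\pi)\,|\varphi_Y(\pi)|\cos\bigl(\pi c+\operatorname{Im}\psi(\pi)\bigr)\ge-\beta.
\]
Taking expectations in~\eqref{eq:major} yields
\[
D(Z+Y)\le\frac38+\frac{s+(s-\frac12)^2}2+\frac\beta{2\pi}=\frac23+\frac\beta{2\pi}.
\]
The case $Z=0$ gives $\kappa\le(2/3)^2/s$.
\end{proof}

\section{Poisson Rounding}\label{sec:round}
The simplest version of the rounding marks each point independently with probability $1-2^{-1/k}$. It separates the blocks containing a mark from the rest and then corrects the imbalance. For $k=2$, cuts of this shape appear in the work of Poljak and Tuza on Kneser graphs~\cite{PT}.

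\begin{proposition}\label{prop:round}
Every disjointness graph satisfies $R(G)\ge\kappa-3\sqrt{k/v}\ge\kappa-3v^{-1/4}$.
\end{proposition}
\begin{proof}
Let $X$ be infinitely divisible with mean zero and variance one. Give the points independent identically distributed weights $w(p)$ such that each $w(B)$ is distributed as $X$. Put $y_B=f_X(w(B))$, and let $\bar y$ be the average of these numbers. Expectations in this proof are over $w$.

The total weight has variance $v/k$, and its covariance with $\bar y$ is $D(X)$. Hence $\E\bar y^2\ge D(X)^2k/v$. If two distinct blocks meet at $p$, the covariance of their values is $\Var\E[y_B\mid w(p)]$. This is at most $1/k$, because the $k$ conditional expectations of $y_B$ are mutually orthogonal projections of equal norm. Each block meets $k(r-1)$ others, so $\E\bar y^2\le r/b=k/v$.

Disjoint blocks receive independent values, and thus $\E y^\top Ay=0$. Set $\tilde y=y-\bar y\mathbf1$ and $H=-\tilde y^\top A\tilde y/(b(r-k))$. Then $H\le1$ and
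\[
\E H=\frac d{r-k}\,\E\bar y^2\ge D(X)^2\Bigl(1-\frac kv\Bigr).
\]
In~\eqref{eq:R}, use the better of the vectors $0$ and $\tilde y/(1+|\bar y|)$. Its value is
\[
\frac{\max(H,0)}{(1+|\bar y|)^2}\ge H-2|\bar y|,
\]
whose expectation is at least $D(X)^2-3\sqrt{k/v}$. Finally, $r>k$ implies $v\ge k^2$.
\end{proof}

This also proves the algorithmic part of Theorem~\ref{thm:sharp}. By~\eqref{eq:kol} and Lemma~\ref{lem:cont}, the supremum defining $\kappa$ is approached, after normalization, by finite rational combinations of independent Poisson variables with rational means. Fix one within $\varepsilon/3$ of $\kappa$. The point weights are obtained by dividing the means by $k$, and the procedure can be run with exponentially small error in polynomial time. When $3v^{-1/4}>\varepsilon/3$, use exhaustive search.

\section{From Set Families to Steiner Systems}\label{sec:design}
Let $\mathcal F$ be an indexed family of nonempty subsets of a finite ground set. For real coefficients $a=(a_S)$, define
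\[
Z_a=\sum_{S\ni e}a_S\xi_S,
\]
where $e$ is a uniform element and the $\xi_S$ are independent uniform signs. Throughout this section, $Y$ denotes a mean-zero infinitely divisible variable independent of everything else.

\begin{proposition}\label{prop:transfer}
For every $\varepsilon>0$, a deterministic polynomial-time algorithm transforms $\mathcal F$ into a Steiner system whose disjointness graph satisfies
\[
\sup_{\E Z_a^2\le1}D(Z_a)^2-\varepsilon\ \le\ R(G)\ \le\sup_{\E Z_a^2+\Var Y\le1}D(Z_a+Y)^2+\varepsilon.
\]
\end{proposition}

We will encode $\mathcal F$ as a partition of an affine plane into cells. A plane also has many unwanted weightings, so we first show how to turn all variation within cells into infinitely divisible noise.

\subsection{Lifting a partitioned plane}
Let $q$ be a power of two. The lines of $\Omega=\F_q^2$ form a Steiner system, in which $\|u\|^2=\frac1q\sum_\omega|u(\omega)|^2$. Let $\ell$ denote a uniformly random line.

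\begin{lemma}\label{lem:lift}
For every $\varepsilon>0$ there are $\delta>0$ and a deterministic polynomial-time algorithm with the following property. Given a partition of $\Omega$ into cells of size at least $q/\delta$, it constructs a Steiner system $\cS$ with $k=q$, $r\ge q^2$, and
\[
\sup_{\|u\|\le1}D(u(\ell))-\varepsilon\ \le\ \Delta(\cS)\ \le\sup_{\|u\|^2+\Var Y\le1}D(u(\ell)+Y)+\varepsilon.
\]
Here $u$ ranges over centered functions that are constant on cells.
\end{lemma}

The proof uses the familiar operation of breaking up blocks~\cite{Wil}, Feistel permutations with limited independence as in~\cite{NR}, and the repeated Cauchy--Schwarz argument of~\cite{BNS,Gow}.

\begin{proof}
We choose constants depending on $\varepsilon$ in the following order: $L$ large, $\eta$ small, $t$ from Lemma~\ref{lem:mom} for $(2L,\eta)$, and $\delta$ small. Note that $q\ge1/\delta$. Write $C(\omega)$ for the cell containing $\omega$.

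\emph{The construction.} Let $\Gamma$ be the field of order $q^{2t+2}$. The $\F_q$-space $\Pi=\Omega\times\Gamma$ has $K=q^{2t+4}$ points, and its lines form a Steiner system with block size $q$. Fix an injection of $\Omega$ into $\Gamma$. Order each cell cyclically and number the elements of $\Gamma$. Let $\omega\oplus\gamma$ be the result of advancing $\omega$ within its cell by the number of $\gamma$.

A pair $\sigma=(P_1,P_2)\in\Gamma^{2t}$ of polynomials of degree less than $t$ defines a permutation of $\Pi$:
\[
\pi_\sigma(\omega,\gamma)=(\omega\oplus P_2(\gamma'),\gamma'),\qquad\gamma'=\gamma+P_1(\omega).
\]
Let $F$ be the field of order $K^{2^t(2t+2)}$, and put $V=F^t$. Fix an $\F_2$-linear surjection $\Theta:F\to\Gamma^{2t}$. For $\alpha\in V$, set $\sigma(\alpha)=\Theta(\alpha_1\cdots\alpha_t)$.

Identify $\Pi$, as a set, with $\F_K$. Our point set is the affine space $\Pi\times V$ over $\F_K$. Replace each of its $K$-point lines by a copy of the system on $\Pi$. On lines with constant first coordinate, use any copy. On the line $\{(s,s\alpha+\beta):s\in\F_K\}$, use the embedding
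\[
\iota_{\alpha\beta}(p)=(s,s\alpha+\beta),\qquad s=\pi_{\sigma(\alpha)}(p).
\]
Every pair of points now lies in exactly one block. This defines $\cS$ in time $q^{O_t(1)}$, and $r\ge q^2$.

Call a block \emph{typical} if it is $\iota_{\alpha\beta}(\tilde\ell)$ for a line $\tilde\ell\subset\Pi$ projecting bijectively onto a line $\ell\subset\Omega$. All but a $2/q^2$ fraction of the blocks are typical. For a random typical block, $\alpha,\beta$ are uniform and independent of $\tilde\ell$, and $\ell$ is uniform.

The lower bound follows at once. Lifting a cell-constant $u$ to $\Pi\times V$ preserves its norm, and its sum on a typical block is $u(\ell)$. Thus $\Delta(\cS)\ge(1-2/q^2)D(u(\ell))$.

\emph{A mixing estimate.} Let $p_1,\dots,p_j\in\Pi$, with $j\le t$, have distinct projections $\omega_i\in\Omega$. For functions $f_i:\Pi\times V\to[-1,1]$, let $\bar f_i$ be the mean of $f_i$ on $C(\omega_i)\times\Gamma\times V$. We claim that
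\begin{equation}\label{eq:mix}
\E_{\alpha,\beta}\prod_if_i(\iota_{\alpha\beta}(p_i))=\prod_i\bar f_i+O_t(q^{-t-1}).
\end{equation}

First fix $s_1,\dots,s_t\in\F_K$ and a nontrivial additive character $\chi$ of $F$. Put $f_i=1$ for $i>j$, and consider
\[
\Xi=\E_{\alpha,\beta}\ \chi(\alpha_1\cdots\alpha_t)\prod_{i=1}^tf_i(s_i,s_i\alpha+\beta).
\]
The $i$-th factor and all its translates are invariant under $(\alpha,\beta)\mapsto(\alpha+h,\beta-s_ih)$. Applying Cauchy--Schwarz along these translations, once for each $i$, removes the factors and gives
\[
|\Xi|^{2^t}\le\E_{h_1,\dots,h_t\in V}\ \chi\bigl(\operatorname{per}(h_1,\dots,h_t)\bigr)\le\frac t{|F|}.
\]
Here the permanent is the $t$-fold difference of $\alpha_1\cdots\alpha_t$. It is linear in $h_t$, so the average over $h_t$ vanishes unless all its coefficients do. Each coefficient is a nonzero polynomial of degree $t-1$, and the Schwartz--Zippel lemma gives the last inequality.

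Split the left side of~\eqref{eq:mix} according to the value of $\sigma(\alpha)$, and expand the indicator of each value in characters. The nontrivial characters contribute at most $|\Gamma|^{2t}(t/|F|)^{2^{-t}}\le2K^{-2}$. We may therefore replace $\sigma(\alpha)$ by a uniform $\sigma$ independent of $\alpha,\beta$.

For such a $\sigma$, the coordinates $\gamma_i'$ are independent and uniform. When they are distinct, so are the values $P_2(\gamma_i')$ independent and uniform. Thus the points $\pi_\sigma(p_i)$ are within total variation $O_t(q^2/|\Gamma|)$ of independent uniform points of $C(\omega_i)\times\Gamma$. We are left with
\[
\E_{\alpha,\beta}\prod_i\E_{s\in C(\omega_i)\times\Gamma}\,f_i(s,s\alpha+\beta).
\]
The vectors $s\alpha+\beta$ are uniform and pairwise independent. Each inner average therefore has mean $\bar f_i$ and standard deviation at most $|\Gamma|^{-1/2}=q^{-t-1}$. This proves~\eqref{eq:mix}.

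\emph{The upper bound.} Let $w$ be centered with $\|w\|\le1$. Replace the values exceeding $L/2$ in absolute value by zero, and recenter. This does not increase the norm, and it changes $w(B)$ by at most $4/L$ in expected absolute value. We may thus assume $|w|\le L$.

Let $u(\omega)$ and $s(\omega)$ be the mean and variance of $w$ on $C(\omega)\times\Gamma\times V$. Let $\varphi_\omega$ be the characteristic function of $w-u(\omega)$ on that set. Then $u$ is centered and
\[
\|u\|^2+\frac1q\sum_\omega s(\omega)\le1.
\]
The bound on cell sizes gives $s(\omega)\le\delta$, and hence $\|s\|^2\le\delta$. By~\eqref{eq:var} and Chebyshev's inequality, $s(\ell)\le2$ with probability at least $1-\delta$.

Fix a line $\tilde\ell$ above such an $\ell$. Let $Y_\ell$ be the sum of independent variables with characteristic functions $\varphi_\omega$, $\omega\in\ell$. A power of $w(\iota_{\alpha\beta}(\tilde\ell))-u(\ell)$ of order at most $t$ expands into at most $q^t$ products. By~\eqref{eq:mix}, its expectation is within $O_{t,L}(1/q)$ of the corresponding moment of $Y_\ell$. Lemma~\ref{lem:mom} places the two variables within distance $\eta$. Averaging over blocks gives
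\[
\dist\bigl(w(B),u(\ell)+Y_\ell\bigr)\le\eta+O(\delta).
\]

It remains to remove the dependence of $Y_\ell$ on $\ell$. For fixed $\theta$, put $g(\omega)=\varphi_\omega(\theta)-1$. Then $\operatorname{Re}g\le0$ and $\|g\|^2\le\theta^4\delta/4$. Let $Y$ be the compound Poisson variable with $\varphi_Y=\exp(\frac1q\sum_\omega g(\omega))$. It has mean zero and variance $\frac1q\sum_\omega s(\omega)$. Using $|e^g-1-g|\le|g|^2$ and~\eqref{eq:var}, we obtain
\[
\E_\ell\bigl|\varphi_{Y_\ell}(\theta)-\varphi_Y(\theta)\bigr|
\le\E_\ell\sum_{\omega\in\ell}|g(\omega)|^2+\E_\ell|g(\ell)-\E g(\ell)|
\le\|g\|^2+\|g\|.
\]
Consequently $\dist(w(B),u(\ell)+Y)\le\eta+O(\sqrt\delta)$, and Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:lift} with a single cell and $q$ large. Then $u=0$, so $\Delta(\cS)\le\sqrt\kappa+\varepsilon$. Lemma~\ref{lem:dict} and Proposition~\ref{prop:round} give the assertions about $R(G)$. A Poisson variable of mean $\ln2$ has median $0$, and both its mean deviation and its variance equal $\ln2$. Hence $\kappa\ge\ln2$. The upper bound is in Lemma~\ref{lem:cos}.
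\end{proof}

\subsection{Encoding a family by parabolas}
\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Suppose $\mathcal F$ has $m$ sets on $n$ elements. Let $t$ be a large constant and $\delta$ a small one. Take the least power of two $Q\ge(m+1)^t+(m+n)/\delta$, and set $q=Q^3$.

Choose a map $e$ from $\F_Q$ onto the ground set whose fibers differ in size by at most one. Greedily choose elements $c_S\in\F_Q$, any $t$ or fewer of which are linearly independent over $\F_2$. Identify the additive group of $\F_q$ with $\F_Q^3$, and define
\begin{align*}
T_S&=\{(\lambda,y,\lambda y+c_S):\ \lambda,y\in\F_Q,\ e(\lambda)\in S\}\subset\F_q,\\
C_S&=\{(x,y)\in\Omega:\ x^2+y\in T_S\}.
\end{align*}
The sets $T_S$ are disjoint, each has at least $Q$ elements, and their union has at most $mQ^2\le\delta q$ elements. The sets $C_S$ and the complement of their union are therefore cells of size at least $q/\delta$.

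The centered cell-constant functions are precisely the functions $u_a(x,y)=g(x^2+y)-\bar g$. Here $g$ equals $a_S/Q$ on $T_S$ and zero elsewhere, and $\bar g$ is its mean. Since $g$ has support of size at most $\delta q$,
\begin{equation}\label{eq:norm}
\|u_a\|^2=\sum_\tau g(\tau)^2-\frac1q\Bigl(\sum_\tau g(\tau)\Bigr)^2=(1+O(\delta))\,\E Z_a^2.
\end{equation}

Let $\chi_q$ and $\chi_Q$ be the trace characters of the two fields. For $\mu\ne0$, the equation $x^2+\mu x+\nu=\tau$ has $1+\chi_q((\tau+\nu)/\mu^2)$ solutions. On the line $y=\mu x+\nu$, it follows that
\[
u_a(\ell)=\chi_q(\nu/\mu^2)\sum_\tau g(\tau)\chi_q(\tau/\mu^2).
\]
For random $\mu\ne0$ and $\nu$, the first factor is a uniform sign independent of $\mu$. The character inside the sum is a uniform nontrivial character, which we write in coordinates as $\chi_Q(\zeta_0\tau_0+\zeta_1\tau_1+\zeta_2\tau_2)$. If $\zeta_2\ne0$, summation over the parameter $y$ in $T_S$ cancels every term except those with $\lambda=\zeta_1/\zeta_2$. Hence
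\[
u_a(\ell)=\pm\sum_{S\ni e(\lambda)}a_S\,\chi_Q(\zeta_2c_S).
\]
Up to total variation $O(\delta)$, this describes $u_a$ on a uniform line, with the sign, $e(\lambda)$, and $\zeta_2$ independent and uniform.

For uniform $\zeta_2$, the signs $\chi_Q(\zeta_2c_S)$ are $t$-wise independent. Conditional on the element, the first $t$ moments thus agree with those of $Z_a$. If $\E Z_a^2\le2$, then $\sum_{S\ni e}a_S^2\le L$ for all but a $2/L$ fraction of the elements. By Lemma~\ref{lem:mom}, suitable constants $L,t,\delta$ make $\dist(u_a(\ell),Z_a)$ arbitrarily small, uniformly in such $a$.

Apply Lemma~\ref{lem:lift} to this partition. Equation~\eqref{eq:norm} and Lemma~\ref{lem:cont} allow us to replace $u_a(\ell)$ by $Z_a$ in both suprema with arbitrarily small error. Since $k/r\le1/q\le\delta$, Lemma~\ref{lem:dict} gives the result.
\end{proof}

\section{Hardness of Recognizing Near-Exactness}\label{sec:hard}
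\subsection{The base combinatorial problem}
A \textsc{Label Cover} instance is a bipartite multigraph without isolated vertices. Each left vertex $u$ has a label set $\Sigma_u$, and the right vertices $z$ share a label set $\Sigma$. Every adjacent pair carries a map $\pi_{uz}:\Sigma_u\to\Sigma$. An edge is satisfied when this map sends the label of $u$ to the label of $z$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We require all right degrees to be equal, and we sample vertices as endpoints of a uniform edge.

For every $\gamma>0$, it is NP-hard to distinguish value $1$ from value at most $\gamma$, with label sets of constant size~\cite{ALMSS,Raz,Fei}. This suffices for Theorem~\ref{thm:np}. For Theorem~\ref{thm:sharp} we need two more properties, the first of which is Khot's smoothness condition~\cite{Kho}:
\begin{enumerate}
\item[(S1)] For every $u$ and distinct $i,i'\in\Sigma_u$, we have $\Pr[\pi_{uz}(i)=\pi_{uz}(i')\mid u]\le\gamma$.
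\item[(S2)] Every $[0,1]$-valued function $H$ on the left vertices satisfies $\E_z\bigl|\E[H\mid z]-\E H\bigr|\le\gamma$.
\end{enumerate}

We obtain them from the standard subspace-versus-point construction. It rests on the low-degree test of Raz and Safra~\cite{RS,MR}, which we use in the following list-decoding form; see also~\cite{DH}.

\begin{lemma}[Plane-versus-point test]\label{lem:ldt}
For every $\delta>0$ there are $L,C$ such that the following holds for $m\ge3$ and finite fields $F$ with $|F|\ge m^C$. For each $f:F^m\to F$ there is a list of at most $L$ polynomials of degree at most $m$ with this property. Assign to every affine plane $P$ a possibly random polynomial $g_P$ of degree at most $m$. For a uniform $P$ and a uniform $z\in P$, the probability that $g_P(z)=f(z)$ while $g_P$ is not the restriction of a listed polynomial is at most $\delta$.
\end{lemma}

\begin{lemma}\label{lem:lc}
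For every $\gamma>0$, distinguishing value $1$ from value at most $\gamma$ is NP-hard under quasi-polynomial reductions for instances satisfying \textnormal{(S1)} and \textnormal{(S2)}. The size of $\Sigma$ is polylogarithmic in the size of the source instance.
\end{lemma}
\begin{proof}
Take $L,C$ from Lemma~\ref{lem:ldt} with $\delta=\gamma/4$. By the PCP theorem and sequential repetition, it is NP-hard to distinguish satisfiable systems of Boolean constraints of some constant arity $c$ from those in which at most a $\delta/L$ fraction can be satisfied. We may assume that each individual constraint is satisfiable. Identify the variables with points of $\{0,1\}^m\subset F^m$, where $m$ is logarithmic and $|F|$ is a sufficiently large polynomial in $m$.

The right vertices are the points of $F^m$, and $\Sigma=F$. A left vertex $u$ consists of a constraint, on variables $x_1,\dots,x_c$, together with three points $p_1,p_2,p_3\in F^m$. Its labels are the polynomials of degree at most $m$ on the linear span of these $c+3$ points whose values at the $x_i$ are Boolean and satisfy the constraint. For each $\alpha\in F^c$ and nonzero $\beta\in F^3$, join $u$ to $z=\alpha\cdot x+\beta\cdot p$. The map $\pi_{uz}$ is evaluation at $z$.

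The instance has quasi-polynomial size and equal right degrees. The multilinear extension of a satisfying assignment satisfies every edge. By Schwartz--Zippel, distinct polynomials of degree at most $m$ on the span agree at $z$ with probability at most $2m/|F|$. This gives (S1).

For (S2), let $z,z'$ be the endpoints of two independent edges at a random $u$. Conditional on their vectors $\beta,\beta'$ being linearly independent, they are independent and uniform. Thus $h(z)=\E[H\mid z]-\E H$ satisfies $\E h(z)h(z')\le|F|^{-2}$. By Cauchy--Schwarz,
\[
\E h(z)^2=\E\bigl[(H(u)-\E H)h(z)\bigr]\le\bigl(\E h(z)h(z')\bigr)^{1/2}\le1/|F|.
\]

For soundness, fix a labeling and apply Lemma~\ref{lem:ldt} to its right side. Given a random edge, extend $\beta$ to a random basis $\beta,\beta',\beta''$ of $F^3$, and put $P=z+\operatorname{span}(\beta'\cdot p,\beta''\cdot p)$. Apart from an event of probability at most $2/|F|$, this is a uniform plane. Given $u$ and $P$, the point $z$ is uniform in $P$. Restricting the label of $u$ to $P$ therefore gives an assignment as in Lemma~\ref{lem:ldt}.

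A listed polynomial restricts to a valid label of $u$ with probability at most $\delta/L$. Otherwise it agrees with the chosen label at $z$ with probability at most $2m/|F|$. The fraction of satisfied edges is consequently at most
\[
2/|F|+\delta+L\bigl(\delta/L+2m/|F|\bigr)\le\gamma.\qedhere
\]
\end{proof}

\subsection{The covering construction}
We use the partition gadget of Lund and Yannakakis~\cite{LY} and Feige~\cite{Fei}. Fix an integer $T\ge2$. An element of the ground set consists of a right vertex $z$, an ordered $T$-tuple of edges $u_1z,\dots,u_Tz$ with repetition allowed, and a map $g:\Sigma\to\{1,\dots,T\}$. The set indexed by $(u,i)$, where $i\in\Sigma_u$, contains this element if $u=u_y$ and $g(\pi_{uz}(i))=y$ for some $y$.

Suppose a labeling satisfies every edge. Its left labels select sets covering each element exactly once, since the index $y$ must be the image under $g$ of the label of $z$. Give these sets coefficient one and all others coefficient zero. Then $Z_a$ is a uniform sign, so
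\begin{equation}\label{eq:yes}
\E Z_a^2=D(Z_a)=1.
\end{equation}
In the other direction, we must control all real coefficient vectors.

\begin{lemma}\label{lem:no}
Suppose the instance has value at most $\gamma\le1$, and let $\E Z_a^2\le1$.
\begin{enumerate}
\item[(a)] For every $\theta$, we have $\varphi_{Z_a}(\theta)\ge-(T\theta^2+1)\gamma^{1/3}$.
\item[(b)] Under \textnormal{(S1)} and \textnormal{(S2)}, there is a mean-zero infinitely divisible $Z'$ with $\Var Z'=\E Z_a^2$ and $\dist(Z_a,Z')=O(T\gamma^{1/3}+1/T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For numbers $x_i\in[0,2]$, induction gives
\begin{equation}\label{eq:bonf}
0\le1-\prod_i(1-x_i)\le\sum_ix_i,\qquad
\Bigl|\prod_i(1-x_i)-1+\sum_ix_i\Bigr|\le\sum_{i<i'}x_ix_{i'}.
\end{equation}
Fix $\theta$ and define
\[
x_u(i)=1-\cos(\theta a_{u,i}),\qquad M_u=\sum_ix_u(i),\qquad
x_{uz}(j)=1-\prod_{i\in\pi_{uz}^{-1}(j)}(1-x_u(i)).
\]
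Since $\E Z_a^2=\E_u\sum_ia_{u,i}^2$, we have $\E M_u\le\theta^2/2$. Call $u$ \emph{heavy} if $M_u>\gamma^{-1/3}$. This occurs with probability at most $\theta^2\gamma^{1/3}/2$.

(a) Condition on $z,u_1,\dots,u_T$. The values $g(j)$ are independent, and different $j\in\Sigma$ involve different signs. The conditional characteristic function is therefore
\[
\prod_{j\in\Sigma}\Bigl(1-\frac1T\sum_{y=1}^Tx_{u_yz}(j)\Bigr).
\]
Put $H(u,z)=\prod_j(1-x_{uz}(j)/T)\in[0,1]$. All factors have absolute value at most one. By~\eqref{eq:bonf}, the displayed product differs from $\prod_yH(u_y,z)$ by at most
\begin{equation}\label{eq:coll}
\frac1{T^2}\sum_{y<y'}\sum_jx_{u_yz}(j)\,x_{u_{y'}z}(j).
\end{equation}

Draw a label for each $u$ with probabilities $x_u(i)/M_u$, arbitrarily if $M_u=0$. Label each $z$ by projecting a fresh draw at a random neighbor. The expected fraction of satisfied edges is at most $\gamma$. In other words, independent draws at two random neighbors of $z$ have equal projections with probability at most $\gamma$. By the first inequality in~\eqref{eq:bonf}, tuples without heavy vertices thus contribute at most $\gamma^{-2/3}\gamma$ to the expectation of~\eqref{eq:coll}. On the other tuples, the two products differ by at most $2$. Hence
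\begin{equation}\label{eq:power}
\Bigl|\varphi_{Z_a}(\theta)-\E_z\bigl(\E[H(u,z)\mid z]\bigr)^T\Bigr|\le(T\theta^2+1)\gamma^{1/3}.
\end{equation}
As $H\ge0$, this proves (a).

(b) Put $H(u)=\prod_i(1-x_u(i)/T)\in[0,1]$. Applying~\eqref{eq:bonf} within each fiber of $\pi_{uz}$ gives
\[
|H(u,z)-H(u)|\le\sum_{\substack{i<i'\\ \pi_{uz}(i)=\pi_{uz}(i')}}x_u(i)x_u(i').
\]
Using (S1) on the vertices that are not heavy, we obtain $\E|H(u,z)-H(u)|\le(\theta^2+1)\gamma^{1/3}$. Together with (S2) and~\eqref{eq:power}, this yields
\[
\varphi_{Z_a}(\theta)=(\E H(u))^T+O\bigl(T(\theta^2+1)\gamma^{1/3}\bigr).
\]

Now $\E H(u)=\varphi_W(\theta)$, where $W$ is obtained from $\sum_ia_{u,i}\xi_{u,i}$, for a random $u$, by retaining each term independently with probability $1/T$. The variable $W$ is symmetric with variance $\E Z_a^2/T$. Let $Z'$ be compound Poisson with $\varphi_{Z'}=e^{T(\varphi_W-1)}$. It has the required variance, and
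\[
|\varphi_W^T-\varphi_{Z'}|\le T|\varphi_W-1|^2\le\theta^4/(4T).\qedhere
\]
\end{proof}

\subsection{Completing the reductions}
In both proofs, we apply Proposition~\ref{prop:transfer}, with error $\varepsilon/2$, to the covering construction. By~\eqref{eq:yes}, an instance of value $1$ produces a graph with $R(G)\ge1-\varepsilon$. It remains to treat instances of value at most $\gamma$. Let $a,Y$ satisfy $\E Z_a^2+\Var Y\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Use label sets of constant size and $T=2$, so that the reduction takes polynomial time. Multiply $Z_a$ and $Y$ by $3^{-1/4}$. By Lemma~\ref{lem:no}(a), the rescaled variables satisfy Lemma~\ref{lem:cos} with $\beta=21\gamma^{1/3}$. Therefore
\[
D(Z_a+Y)^2\le\sqrt3\,\Bigl(\frac23+4\gamma^{1/3}\Bigr)^2.
\]
For small $\gamma$, this gives $R(G)\le4/(3\sqrt3)+\varepsilon$. The approximation statement follows because the SDP surplus $b(r-k)/4$ is known.
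\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The algorithm was given in Section~\ref{sec:round}. For hardness, choose $T$ large and then $\gamma$ small, and use Lemma~\ref{lem:lc}. There are $T^{|\Sigma|}$ maps $g$, so the reduction takes quasi-polynomial time. Take $Z'$ from Lemma~\ref{lem:no}(b), independent of $Y$. The sum $Z'+Y$ is infinitely divisible with variance at most one, and hence $D(Z'+Y)^2\le\kappa$. Lemma~\ref{lem:cont} gives $D(Z_a+Y)^2\le\kappa+\varepsilon/2$. Thus $R(G)\le\kappa+\varepsilon$.
\end{proof}

\section{Summary and Conclusion}\label{sec:end}
Strong regularity fixes the value of the Max-Cut SDP, yet the fraction of its surplus attained by a cut is NP-hard to approximate within a factor $0.77$. Our systems have block size $q$ and a power of $q$ as their number of points. Every hard instance is therefore cospectral with the graph of disjoint lines in an affine space.

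For disjointness graphs, one constant governs both the integrality gap and approximability. Independent point weights approach $\kappa$ in every large system, the lifted planes admit nothing better, and improving on $\kappa$ is intractable even on nearly exact instances.

Three questions remain open here. We have located $\kappa$ only within $[0.693,0.770]$, and we conjecture that $\kappa=\ln2$. The sharp hardness result uses a quasi-polynomial reduction; a polynomial-time version of Lemma~\ref{lem:lc} with $|\Sigma|$ logarithmic would make it an ordinary NP-hardness result. Finally, our positive instances satisfy $R(G)\ge1-\varepsilon$, and we do not know whether a constant gap persists on strongly regular graphs when they are required to be exact.

\end{document}
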